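\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Causal Spike Timing Dependent Plasticity Can Fuse Generic Assemblies\\ in Linearized Networks with Homeostatic Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Neuronal assemblies that share members must stay distinct while their synapses remain plastic. Yang and Doiron found that causal (antisymmetric) spike timing dependent plasticity keeps two equal assemblies apart at any overlap, and suggested that this extends to many assemblies of different sizes. Here we determine how far it extends. We study the averaged linear response equations for individual synapses, with motifs of all orders, in a large, sparse, weakly coupled network with a global pool of homeostatic inhibition. Under a sign condition on two motif coefficients, we prove matching upper and lower bounds on the bias toward depression that segregation requires. The required bias is proportional to the largest difference in degree between two neurons that share no assembly. We then take the bias, the connection probability, and the ratio of $E\to E$ to $E\to I$ coupling to be sufficiently small, depending on the stored structure. In this regime the causal rule fuses any two unequal assemblies that cover the network. It also fuses three or more overlapping assemblies that cover the network, whatever their sizes, for almost every pattern of overlap. An acausal (symmetric) rule keeps all of these structures segregated in the same regime. Which rule protects assemblies thus depends on the inhibitory circuit.
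\end{abstract}

\maketitle

\section{Introduction}

A neuronal assembly is a group of cells whose mutual connections have been strengthened by shared activity \cite{hebb}. The plasticity that builds an assembly continues after training, and it can erase the assembly or merge it with others. For spike timing dependent plasticity (STDP) \cite{bipoo}, the outcome can be studied analytically. The slow drift of a synapse is the integral of the learning window against a spike train correlation \cite{kempter}. Linear response theory expresses this correlation through the connectivity \cite{lindner,trousdale}, so the drift becomes a sum over circuit motifs \cite{ocker15,ravid}.

Ocker and Doiron \cite{ocker19} used this approach to show that causal STDP maintains equal, disjoint assemblies. Overlapping assemblies have been maintained with an acausal window \cite{manz}, and in simulations with two kinds of inhibitory plasticity \cite{bergoin}. Yang and Doiron \cite{yang} compared causal and acausal windows for two equal overlapping assemblies, using simulations and a mean field theory truncated at second order. They found that a causal window cancels the common input from shared neurons, so that segregation does not depend on overlap. They expected the same conclusion for several assemblies of different sizes.

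An earlier observation supports this expectation. Kozloski and Cecchi \cite{kozloski} noted that an antisymmetric window leaves a symmetric linear network unchanged. However, the network of Ref.~\cite{yang} also has homeostatic inhibition \cite{vogels}, which gives each neuron an amount of inhibition set by its total excitation. Inhibition balanced in this way appears as well in the all-order motif expansion of Ravid Tannenbaum and Burak \cite{ravid}. Once two neurons have different numbers of assembly partners, it makes their effective interaction asymmetric.

We show that this asymmetry sets the limit of causal protection. Our setting is the linear response description of a large, sparse, weakly coupled network with one global inhibitory pool, under the sign condition in Eq.~\eqref{eq:sign}. We keep every synapse and every motif order. Theorem~\ref{thm:threshold} gives the depression bias needed to hold an assembly structure, up to a factor that tends to one at weak coupling. Theorem~\ref{thm:two} gives the phase diagram for two unequal assemblies. Theorems~\ref{thm:many} and \ref{thm:generic} prove network-wide fusion when the bias and the connection probability are small and $E\to I$ coupling dominates $E\to E$ coupling. For finitely many assemblies that cover the network with generic overlaps, the only exception is a pair of equal size, the case studied in Ref.~\cite{yang}. Theorem~\ref{thm:acausal} shows that an acausal rule holds every structure in this regime. All proofs are in Methods.

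\section{Results}

\subsection{Model Framework}

\subsubsection{Connectivity and Homeostatic Inhibition}

There are $n$ excitatory ($E$) neurons. For $i\ne j$ the synapse $j\to i$ exists when $G_{ij}=1$, where the $G_{ij}$ are independent Bernoulli($p$) variables and $G_{ii}=0$. Its strength is $JW_{ij}$, with
\[
W_{ij}=\frac{w_{ij}}{pn},\qquad 0\le w_{ij}\le G_{ij},\qquad d=W\one .
\]
Thus $d_i$ is the total excitatory weight onto neuron $i$. A synapse is \emph{saturated} if $w_{ij}=1$, and \emph{unreciprocated} if $G_{ji}=0$. A fraction $1-p$ of synapses are unreciprocated.

The number of inhibitory ($I$) neurons is proportional to $n$. We take their connections to be all-to-all, with fixed uniform $E\to I$ and $I\to I$ weights. The inhibitory synapses onto any one $E$ neuron share a common weight. Let $z$ be the mean inhibitory spike train multiplied by the ratio of firing rates $r_E/r_I$, and write the inhibitory input to neuron $i$ as $-Jv_iz$.

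As in Refs.~\cite{ocker19,yang}, fast inhibitory plasticity holds every $E$ neuron at the same operating point. The mean recurrent input $Jr_E(d_i-v_i)$ is then constant, so
\begin{equation}
v=d+v_0\one ,\label{eq:homeo}
\end{equation}
with a baseline that we take to satisfy $v_0\ge0$. This is the single neuron form of the relation for $W_{\alpha I}$ in Ref.~\cite{yang}.

\subsubsection{Neuronal Dynamics}

In the frequency domain, the linear response equations \cite{lindner,trousdale} for the spike train fluctuations are
\[
\mathbf y=\mathbf y^0+JK\,(W\mathbf y-vz),\qquad z=\zeta+\beta Q\,\one^{T}\mathbf y/n .
\]
The sources $y_i^0$ and $\zeta$ are uncorrelated, with spectra $C^0(\omega)$ and $Z(\omega)/n$. The function $K(\omega)$ is the response of an $E$ neuron, and
\[
\beta Q=\frac{r_E}{r_I}\,\frac{J_{IE}K_I}{1+J_{II}K_I}
\]
is the response of the pool. Here $K_I$ is the response of an $I$ neuron, and $J_{IE}$ and $-J_{II}$ are the total weights onto it. The scalar $\beta$ measures the $E\to I$ coupling. We assume that $K$ and $Q$ are Fourier transforms of real, causal, integrable kernels, that $K$ is square integrable, and that $C^0$ and $Z$ are bounded.

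With $U=v\one^T/n$, the cross-spectrum of the $E$ neurons is
\begin{equation}
\mathbf C=R\,\bigl(C^0 I+J^2|K|^2Z\,UU^T\bigr)R^*,\qquad
R=\bigl[I-JK(W-\beta QU)\bigr]^{-1}.\label{eq:cov}
\end{equation}

\subsubsection{Excitatory Synaptic Weight Dynamics}

Each existing synapse follows the averaged STDP equation \cite{kempter}
\begin{equation}
J\dot W_{ij}=\int L(s)\bigl[r_E^2+\mathbf C_{ij}(s)\bigr]\,ds,\qquad s=t_{\rm post}-t_{\rm pre},\label{eq:stdp}
\end{equation}
with hard bounds at $w_{ij}=0$ and $w_{ij}=1$. The window is nearly balanced, as in Ref.~\cite{yang}. We write $L=L_0+L_1/n$, where both parts are integrable and square integrable, $\int L_0=0$ and $\int L_1<0$. We call the rule \emph{causal} if $L_0$ is odd and \emph{acausal} if $L_0$ is even.

Let $\langle\psi\rangle$ be the integral of $L_0$ against the inverse Fourier transform of $\psi$. The coefficients of the direct connection, the inhibitory chain and the excitatory chain are
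\[
S^f=\langle C^0K\rangle,\qquad S^I=\langle C^0KQ\rangle,\qquad S^{fc}=\langle C^0K^2\rangle .
\]
Throughout we assume
\begin{equation}
S^f>0,\qquad S^I>0.\label{eq:sign}
\end{equation}
For example, let $C^0$ be constant. For the causal window $\mathrm{sgn}(s)e^{-|s|/\tau}$ the coefficients are products of Laplace transforms at $1/\tau$, so Eq.~\eqref{eq:sign} holds when both cell types have positive response kernels. For the acausal window $(\tau-|s|)e^{-|s|/\tau}$ it holds when $K$ and $Q$ are exponential filters with time constants satisfying $\tau_K\tau_Q<\tau^2$.

The data $K,Q,C^0,Z,L_0,v_0$ are fixed. The letter $c$ and the constants in $O(\cdot)$ depend only on them, except that constants in $O(1/n)$ may depend on anything other than $n$. We always assume that $p$ and $J$ are below a small constant depending on these data, and that
\[
0<J\le\beta\le1 .
\]
A constant factor can be moved from $\beta$ into $Q$, so this allows any fixed ratio of the two couplings. We let $n\to\infty$ with all other parameters fixed. Every statement holds with probability tending to one, and $o(1)$ terms vanish in probability, uniformly over neurons.

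\subsection{Assembly Structure After Training}

A \emph{structure} is a family of subsets of the $E$ neurons, called assemblies. It may depend on $n$ but not on $G$. Two neurons are \emph{partners}, written $i\sim j$, if they share an assembly or $i=j$. The \emph{degree} of a neuron and the \emph{mismatch} of the structure are
\[
k_i=\frac{\#\{j:j\sim i\}}{n},\qquad \max_{i\not\sim j}|k_i-k_j| .
\]

A \emph{population} is a nonempty class of neurons with identical memberships. A structure is \emph{finite} if a fixed number $P$ of assemblies covers the $E$ neurons, no assembly contains them all, and the fraction of neurons in each population $x$ tends to a limit $\nu_x>0$. Sizes always mean fractions of $n$.

The dynamics start from a perfectly \emph{trained state} $w^*$. Synapses between non-partners are zero and synapses between partners are saturated, with one exception. A causal rule cannot hold both directions of a reciprocal pair at the upper bound. For that rule, each reciprocal pair of partners keeps one direction, chosen by an independent fair coin, and the other direction is zero. The structure is \emph{segregated} if $w^*$ is an asymptotically stable equilibrium.

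\subsection{Circuit Motif Decomposition of the Weight Dynamics}

For $i\ne j$, the part of Eq.~\eqref{eq:cov} that is first order in $J$ is
\[
JC^0\Bigl[K\bigl(W_{ij}-\beta Qv_i/n\bigr)+\overline K\bigl(W_{ji}-\beta\overline Qv_j/n\bigr)\Bigr].
\]
Complex conjugation reverses time. Hence $\langle\overline\psi\rangle=-\langle\psi\rangle$ for a causal rule and $\langle\overline\psi\rangle=\langle\psi\rangle$ for an acausal rule. With time in units of $1/S^f$, Eqs.~\eqref{eq:homeo}--\eqref{eq:stdp} give
\begin{align}
\text{causal:}\quad \dot w_{ij}&=w_{ij}-w_{ji}-\theta+F_{ij}, & F_{ij}&=\chi\,(d_j-d_i)+H_{ij},\label{eq:causal}\\
\text{acausal:}\quad \dot w_{ij}&=w_{ij}+w_{ji}-\theta+F_{ij}, & F_{ij}&=-\chi\,(v_i+v_j)+H_{ij},\label{eq:acausal}
\end{align}
where
\[
\theta=-\frac{p\,r_E^2\int L_1}{JS^f},\qquad \chi=\frac{p\beta S^I}{S^f}.
\]
The remainder $H_{ij}(w)$ contains everything else, including all common input, so nothing has been truncated. We show in Methods that $H_{ij}=O(pJ)$.

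The \emph{depression bias} $\theta$ plays the role of the threshold weight $W^t_{AB}$ of Ref.~\cite{yang}. We assume $0<\theta\le1/2$. Since $F_{ij}=O(\chi)$ for both rules, neither rule can lift a synapse from zero in the absence of a reverse synapse unless $\theta=O(\chi)$. This is therefore the range in which to compare them.

The term $\chi(d_j-d_i)$ has a direct interpretation. A spike of $j$ recruits inhibition that suppresses $i$ in proportion to $v_i$, which removes potentiating spike pairs. A spike of $i$ suppresses $j$ in proportion to $v_j$, which removes depressing pairs. Reference~\cite{yang} combines these two chains into one coefficient, which vanishes for an odd window. That step is exact for two equal assemblies, because their exclusive members receive equal inhibition. In general it is not.

\subsection{The Boundary of Segregation Under Causal Learning}

\begin{theorem}\label{thm:threshold}
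Let the rule be causal and let the structure have mismatch $\Delta+o(1)$. For all non-partners $i,j$,
\begin{equation}
F_{ij}(w^*)=(1-p/2)\,\chi\,(k_j-k_i)+O(J\chi\Delta)+o(1).\label{eq:force}
\end{equation}
The structure is segregated if $\theta>(1-p/2+cJ)\chi\Delta$. If it is finite and $\theta<(1-p/2-cJ)\chi\Delta$, then $w^*$ is not an equilibrium.
\end{theorem}

The error in Eq.~\eqref{eq:force} is proportional to $\Delta$, with a constant that does not depend on the number of assemblies or their overlaps. When $\Delta=0$, the cancellation found in Ref.~\cite{yang} therefore holds at every motif order. This covers two equal assemblies, and any structure in which all neurons have equally many partners. Conversely, a finite structure is segregated for arbitrarily small $\theta$ only if $\Delta=0$.

Equal assembly sizes do not ensure $\Delta=0$. Take three assemblies of size $m$, where the first two share a fraction $\lambda$ of the network and the third is disjoint from both. Then $\Delta=0$ at $\lambda=0$, but $\Delta=m-\lambda$ for $0<\lambda<m$. An arbitrarily small overlap raises the required bias from zero to about $\chi/3$.

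\subsection{Two Unequal Assemblies Have Three Fates}

Let $A$ and $B$ be the exclusive populations of a finite structure with two assemblies. Their sizes are $a>b>0$, and the overlap has size $\lambda=1-a-b\ge0$. Define
\[
\vartheta=\frac{\theta}{\chi},\qquad \rho=\frac{JS^{fc}}{\beta S^I}.
\]
The ratio $\rho$ compares excitatory chains with inhibitory chains.

\begin{theorem}\label{thm:two}
Let the rule be causal. Fix $a$, $b$, $\vartheta\le1$ and $J/\beta$, and let $p$ and $J$ be sufficiently small in terms of them.
\begin{enumerate}
\item[(a)] If $\vartheta>a-b$, the assemblies are segregated.
\item[(b)] If $b-\rho(a+b)<\vartheta<a-b$, every unreciprocated synapse from $A$ to $B$ saturates, while every synapse from $B$ to $A$ stays at zero.
\item[(c)] If $\vartheta<\min\{a-b,\ b-\rho(a+b)\}$, the assemblies fuse: every unreciprocated synapse in the network saturates.
\end{enumerate}
\end{theorem}

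Fusion occurs in two stages. At first $A$ receives more excitation than $B$, so synapses grow from $A$ to $B$. When they have saturated, $B$ receives input from the whole network and $d_B-d_A$ has changed sign. Synapses now grow from $B$ to $A$, while the first projection is held by its own direct correlations. Excitatory chains oppose the second stage, which accounts for case (b). If $\rho<1/2$, an arbitrarily small difference in size leads to fusion at a small enough bias.

\subsection{Causal Learning Fuses Generic Structures}

For general structures the relevant small parameters are
\[
\varepsilon=\frac{\theta}{\chi}+\frac{J}{\beta}+p\log\frac1p,\qquad
g=c_1\Bigl(\frac{\theta}{\chi}+J+p\log\frac1p\Bigr)\le c_1\varepsilon ,
\]
where $c_1$ is a sufficiently large constant. We measure near ties in degree by
\[
\mu=\max_i\frac1n\#\{j\not\sim i:\ 0\le k_j-k_i<g\}.
\]

\begin{theorem}\label{thm:many}
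Let the rule be causal, with $\theta\le\chi$, and let the structure be arbitrary.
\begin{enumerate}
\item[(a)] Every unreciprocated synapse $j\to i$ with $k_j-k_i\ge g$ is saturated for all $t\ge2\log(1/\chi)$.
\item[(b)] For every neuron $i$ and all $t\ge c\,\varepsilon^{-1/2}\log(1/\chi)$,
\[
d_i(t)\ge1-\mu-c\sqrt{\varepsilon}.
\]
\end{enumerate}
\end{theorem}

A neuron with all inputs saturated has $d_i=1+o(1)$. When $\varepsilon$ is small and ties are rare, almost all inputs to every neuron therefore become strong. The constants do not depend on the number of assemblies.

As an example, take $P=\lceil f^{-3/2}\rceil$ assemblies, each containing each neuron independently with a small probability $f$. As $n\to\infty$ the assemblies have equal sizes, any two share a fraction $f$ of their members, and only a fraction $O(\sqrt f)$ of neuron pairs are partners. A neuron with $m$ memberships has degree $1-(1-f)^m$. If $f(1-f)^m>g$, the neurons tied with it have exactly $m$ memberships, which has binomial probability $O((Pf)^{-1/2})$. Otherwise its non-partners have total size at most $g/f$. For $\varepsilon\le f^{5/4}$ we obtain $\mu=O(f^{1/4})$. The mean weight thus rises from $O(\sqrt f)$ to $1-O(f^{1/4})$.

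For finite structures we can prove complete fusion. Call a finite structure \emph{nondegenerate} if, among the populations of any one limiting degree, different sets of populations have different total sizes.

\begin{theorem}\label{thm:generic}
Let the rule be causal.
\begin{enumerate}
\item[(a)] For every nondegenerate finite structure there is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, every unreciprocated synapse in the network saturates within a time independent of $n$.
\item[(b)] A finite structure of two assemblies with different sizes is nondegenerate. For $P\ge3$, prescribe any assembly sizes in $(0,1)$ whose sum exceeds one. Then Lebesgue almost every compatible choice of population sizes is nondegenerate.
\end{enumerate}
\end{theorem}

The condition on the sum only says that some overlap is present. In particular, three assemblies of exactly equal size fuse for almost every pattern of overlap when $\varepsilon$ is small enough.

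\subsection{Acausal Learning Segregates the Same Structures}

\begin{theorem}\label{thm:acausal}
Let the rule be acausal, and let $J/\beta$ be below a constant that depends only on the fixed data. Then every structure is segregated, for every $\theta\in(0,1/2]$.
\end{theorem}

Under an even window both inhibitory chains depress the synapse. When $J/\beta$ is small they outweigh the common input from any overlap.

\section{Discussion}

In the model studied here, the suggestion of Ref.~\cite{yang} is correct when the bias is large enough. For $(1+cJ)\chi<\theta\le1/2$, Theorem~\ref{thm:threshold} shows that causal STDP holds every structure. At smaller bias it holds a finite structure only if the mismatch is below approximately $\theta/\chi$. When $\varepsilon$ is small enough, a generic structure collapses into one assembly. This can happen even though antisymmetric STDP tends to remove loops \cite{kozloski}, because in a sparse network the two projections between populations use different pairs of cells.

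\subsection{Excitatory versus Inhibitory Motifs}

Our results do not conflict with the simulations of Ref.~\cite{yang}. Those use two equal assemblies, for which $\Delta=0$. Their maximal $E\to E$ weight is also three times their $E\to I$ weight, so they do not probe small $J/\beta$. Theorems~\ref{thm:threshold}, \ref{thm:two} and \ref{thm:many}(a) do not need this ratio to be small, but the reversal between the two rules does. The regime is of biological interest, since in mouse visual cortex pyramidal cells connect to parvalbumin interneurons more densely and strongly than to each other \cite{hofer}.

\subsection{Scope of the Theory}

The theorems concern the averaged equations \eqref{eq:cov} and \eqref{eq:stdp}. We have not derived these from integrate-and-fire dynamics, and they omit the noise in individual weight updates. We assume the trained state, instantaneous homeostasis and a single inhibitory pool. We also take $n$ to infinity first, and we have not estimated the constants. Assembly-specific inhibition, or a normalization of each neuron's total excitatory weight, would change the term $\chi(d_j-d_i)$. Whether either restores segregation for all structures remains open.

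\section{Methods}

We write $\|\cdot\|$ for the largest absolute entry. Hoeffding's inequality and a union bound give the following for any polynomially many sets $S$ chosen independently of $G$. Each neuron has $p|S|+o(n)$ inputs from $S$, of which $p(1-p)|S|+o(n)$ are unreciprocated. From any neuron to any other there are $p^2|S|+o(n)$ two-step paths through $S$, of which $p^2(1-p)^2|S|+o(n)$ use only unreciprocated synapses.

\subsection{Bounds on the motif expansion}

For small $J$ the Neumann series of $R$ converges. Call $W,U,W^T,U^T$ \emph{letters}, and call their products \emph{words}. Expanding Eq.~\eqref{eq:cov} shows that the contribution of $L_0$ to the remainder is
\begin{equation}
H_{ij}=p\sum_{m\ge2}J^{m-1}\sum_{X}s_X\,nX_{ij}.\label{eq:words}
\end{equation}
The inner sum has at most $4^m$ terms, each a word of length $m$. Every coefficient involves a factor $K$ or $\overline K$, so $|s_X|\le c^m$ by the Cauchy--Schwarz inequality. Two further properties can be read from Eq.~\eqref{eq:cov}.
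\begin{enumerate}
\item[(W1)] Every word begins with $W$ or $U$, or ends with $W^T$ or $U^T$.
\item[(W2)] For a causal rule, $WW$ and $W^TW^T$ have coefficients $S^{fc}/S^f$ and $-S^{fc}/S^f$. All other words of length two have coefficients $O(\beta)$, because $\langle C^0|K|^2\rangle=\langle Z|K|^2\rangle=0$.
\end{enumerate}

\begin{lemma}\label{lem:bound}
Simultaneously for all admissible $w,w'$ and all $i\ne j$,
\[
|H_{ij}(w)|\le cpJ,\qquad |H_{ij}(w)-H_{ij}(w')|\le cpJ\|w-w'\|.
\]
For a causal rule, $H_{ij}=\chi\rho\,n\bigl[(W^2)_{ij}-(W^2)_{ji}\bigr]+O(J\chi)$.
\end{lemma}

\begin{proof}
Let $\Gamma_{ij}=(G_{ij}+G_{ji})/(pn)+1/n$. By Hoeffding's inequality, $\Gamma$ has row sums at most $4$, and $(\Gamma^2)_{ij}\le10/n$ for $i\ne j$. Since $\|\Gamma\|\le3/(pn)$, we have $(\Gamma^2)_{ii}\le12/(pn)$. Hence $\|\Gamma^3\|\le40/n+36/(pn)^2\le41/n$ for large $n$. It follows that $(\Gamma^m)_{ij}\le4^m/n$ for all $m\ge2$ and $i\ne j$.

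Each letter is bounded entrywise by $c\Gamma$, and changes by at most $c\|w-w'\|\Gamma$ when $w$ is replaced by $w'$. For a word of length $m$, the number $nX_{ij}$ is therefore at most $c^m$ and has Lipschitz constant at most $mc^m$. Summing Eq.~\eqref{eq:words} gives both bounds. The last claim follows from (W2) and $J\le\beta$.

The same estimates show that the integral of $L_1/n$ against $\mathbf C_{ij}$ contributes $O(1/n)$ to $H_{ij}$ and to its Lipschitz constant. We absorb this contribution here and in all $o(1)$ terms below.
\end{proof}

The drift is thus Lipschitz, and the dynamics with hard bounds have a unique solution. For a matrix $\overline W$ with entries in $[0,1/n]$, let $H[\overline W]$ be the series \eqref{eq:words} evaluated at $W=\overline W$ and $v=\overline W\one+v_0\one$.

\begin{lemma}\label{lem:avg}
Let $w$ be a random admissible matrix whose pairs $(w_{ij},w_{ji})$, $i<j$, are independent. Let $\overline W$ be deterministic, with entries in $[0,1/n]$, and equal to $\mathbb E W$ off the diagonal. Then $d=\overline W\one+o(1)$, and $H_{ij}(w)=H_{ij}[\overline W]+o(1)$ for $i\ne j$.
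\end{lemma}

\begin{proof}
Write $\overline X$ for the letter $X$ evaluated at $\overline W$. Hoeffding's inequality gives the claim about $d$, and so $\|U-\overline U\|=o(1/n)$. For any two letters $X,Y$ it also gives
\[
(XY-\overline X\,\overline Y)_{ij}=o(1/n)\quad(i\ne j),\qquad \|\overline XY-\overline X\,\overline Y\|=o(1/n).
\]
Indeed, after replacing $U$ by $\overline U$, the summands with intermediate index outside $\{i,j\}$ are independent and have the required means. All summands are bounded by a constant times $n^{-2}$.

Every word of fixed length has entries $O(1/n)$. In $X_1\cdots X_m$ with $m\ge3$, replace $X_1X_2$ by $\overline X_1\overline X_2$. The difference is a matrix with entries $o(1/n)$ plus a diagonal matrix with entries $O(1/n)$. Multiplication by $X_3\cdots X_m$ turns both into matrices with entries $o(1/n)$. Now replace $X_3,\dots,X_m$ in turn, using the second estimate. Each term of Eq.~\eqref{eq:words} changes by $o(1)$, and the tails of both series are uniformly small by the proof of Lemma~\ref{lem:bound}.
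\end{proof}

\subsection{The drift at the trained state}

Let $T_{ij}=1/n$ if $i\sim j$, and $T_{ij}=0$ otherwise. Then $T$ is symmetric and $T\one=k$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Lemma~\ref{lem:avg} applies to $w^*$ with $\overline W=(1-p/2)T$. For Eq.~\eqref{eq:force} it suffices to show that $H_{ij}[\overline W]=O(J\chi\Delta)$ when $i\not\sim j$. In this calculation $\Delta$ denotes the exact mismatch.

The terms of each order in Eq.~\eqref{eq:cov} sum to a Hermitian matrix. Since $L_0$ is odd, $H[\overline W]$ is antisymmetric. We may therefore replace each word $X$ by $(X-X^T)/2$. Words without $U$ or $U^T$ are powers of $\overline W$, and these disappear. Every other word of length $m$ has the form
\[
X=\frac{\gamma}{n}\,\psi\,\psi'^{\,T},\qquad |\gamma|\le c^m,
\]
where each of $\psi,\psi'$ equals $\overline W^{\ell}\one$ or $\overline W^{\ell}v$ for some $\ell\le m$.

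For a vector $\psi$, set $[\psi]=\max_{i\not\sim j}|\psi_i-\psi_j|$. The identity
\[
(T\psi)_i=\frac1n\sum_l\psi_l-(1-k_i)\psi_i-\frac1n\sum_{l\not\sim i}(\psi_l-\psi_i)
\]
gives $[T\psi]\le3[\psi]+\Delta\|\psi\|$. We also have $\|T\psi\|\le\|\psi\|$, $[\one]=0$ and $[v]\le\Delta$. By induction, $\psi$ and $\psi'$ have norm at most $1+v_0$, and $[\psi],[\psi']\le c\,3^m\Delta$. For $i\not\sim j$ it follows that
\[
n|X_{ij}-X_{ji}|\le|\gamma|\bigl([\psi]\,\|\psi'\|+\|\psi\|\,[\psi']\bigr)\le c^m\Delta .
\]
By (W2), the series is at most $cp(J\beta+J^2)\Delta=O(J\chi\Delta)$. This proves Eq.~\eqref{eq:force}.

At $w^*$ a saturated synapse has drift $1-\theta+O(p)>0$. Its reverse, if present, has drift $-1-\theta+O(p)<0$. A synapse between non-partners has drift $F_{ij}-\theta$. Above the upper bound on $\theta$, every drift therefore pushes strictly against its hard bound. By continuity, all nearby states return to $w^*$ in finite time. In a finite structure there are synapses between two populations that attain the mismatch. Below the lower bound, those directed toward the lower degree have positive drift.
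\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acausal}]
Apply Lemma~\ref{lem:avg} with $\overline W=T$, so that $v=k+v_0\one$. Row $i$ of either $T$ or $U$ sums to at most $v_i$. A product of $m-1\ge1$ letters has entries at most $c^m/n$. Property (W1) then gives $|H_{ij}[T]|\le cpJ(v_i+v_j)$. For small $J/\beta$ this is at most $\chi(v_i+v_j)$. By Eq.~\eqref{eq:acausal}, synapses between non-partners have drift at most $-\theta+o(1)<0$. Synapses between partners have drift at least $1-\theta-cp>0$. Stability follows as above.
\end{proof}

\subsection{Growth of unreciprocated synapses}

From now on the rule is causal and $\theta\le\chi$. By Lemma~\ref{lem:bound} we can fix $\Lambda=c\chi\ge\chi$ such that $|F_{ij}-\theta|\le\Lambda$ and each $F_{ij}$ is $\Lambda$-Lipschitz. Since $\Lambda=O(p)$, we may assume $\Lambda\le1/4$. Set $t_0=\log(1/\Lambda)$. Equation~\eqref{eq:causal} has three immediate consequences.
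\begin{enumerate}
\item[(D1)] Synapses between partners never move, and a saturated unreciprocated synapse stays saturated. Their drifts are within $\Lambda$ of $\pm1$ and push against the bounds.
\item[(D2)] An unreciprocated synapse that reaches $2\Lambda$ saturates within a further time $t_0$, because $\dot w_{ij}\ge w_{ij}-\Lambda$ until it does.
\item[(D3)] An unreciprocated synapse reaches $2\Lambda$ during any interval of length $2t_0$ on which $F_{ij}-\theta\ge\Lambda^2$. Otherwise it would end the interval with weight at least $\Lambda^2(e^{2t_0}-1)=1-\Lambda^2>2\Lambda$.
\end{enumerate}

\begin{lemma}\label{lem:first}
An unreciprocated synapse is saturated from time $2t_0$ on if
\[
\phi:=F_{ij}(w^*)-\theta\ \ge\ 2\Lambda^2(2+t_0).
\]
The right side is $O(\chi p\log(1/p))$.
\end{lemma}

\begin{proof}
Synapses between non-partners start at zero and obey $\dot w\le w+\Lambda$. With (D1) this gives $\|w(t)-w^*\|\le\Lambda e^t$. Until it saturates, the given synapse therefore obeys $\dot w_{ij}\ge w_{ij}+\phi-\Lambda^2e^t$, so
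\[
w_{ij}(t)\ge\phi(e^t-1)-\Lambda^2te^t .
\]
At $t=t_0$ the right side is at least $\phi/(2\Lambda)-\Lambda t_0\ge2\Lambda$, and (D2) applies. The last claim holds because $\Lambda=O(p)$ and $x(2+\log(1/x))$ increases on $(0,1)$.
\end{proof}

Let $h_i(t)$ be the number of unsaturated unreciprocated inputs to $i$, divided by $pn$. It is at most one and does not increase with time. The next lemma shows that a synapse can stay weak only if its source has nearly as many weak inputs as its target.

\begin{lemma}\label{lem:step}
There is $\delta=c\varepsilon$ with the following property. If an unreciprocated synapse $j\to i$ is unsaturated at a time $t\ge3t_0$, then $h_j(t-3t_0)\ge h_i(t)-\delta$.
\end{lemma}

\begin{proof}
By (D2), all synapses counted by $h_i(t)$ are below $2\Lambda$ throughout $[t-3t_0,t-t_0]$. On this interval,
\[
d_i\le1-h_i(t)+2\Lambda+o(1),\qquad d_j\ge1-p-h_j(t-3t_0)-o(1).
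\]
Lemma~\ref{lem:bound} then gives
\[
F_{ij}-\theta\ge\chi\bigl[h_i(t)-h_j(t-3t_0)-p-2\Lambda-o(1)\bigr]-cpJ-\theta .
\]
By (D3) the right side is less than $\Lambda^2$. Each of $p$, $\Lambda$, $pJ/\chi$, $\theta/\chi$ and $\Lambda^2/\chi$ is $O(\varepsilon)$, which proves the claim.
\end{proof}

In a finite structure, the \emph{type} of a synapse $j\to i$ consists of the populations of $i$ and $j$ and the values $G_{ji}$ and $w^*_{ij}$. It determines the type of the reverse synapse, if there is one.

\begin{lemma}\label{lem:sync}
In a finite structure, synapses of the same type differ by $o(1)$ throughout any time interval $[0,t_1]$ with $t_1$ independent of $n$.
\end{lemma}

\begin{proof}
Let $\xi$ assign a value in $[0,1]$ to each type, and let $w^\xi$ be the corresponding weight matrix. For fixed $\xi$, Lemma~\ref{lem:avg} applies with a matrix $\overline W$ that is constant on population blocks. Hence the values $F_{ij}(w^\xi)$ within one type differ by $o(1)$. This holds uniformly in $\xi$, because $F$ is $\Lambda$-Lipschitz and $\xi$ lies in a cube of fixed dimension.

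Let $\sigma(t)$ be the largest difference between two weights of the same type. Then $w(t)$ is within $\sigma(t)$ of some $w^\xi$. Two drifts within one type therefore differ by at most $(2+2\Lambda)\sigma(t)+o(1)$. Hard bounds do not increase the distance between two weights, so
\[
\sigma(t)\le\int_0^t\bigl[3\sigma(s)+o(1)\bigr]ds .
\]
Gronwall's inequality completes the proof.
\end{proof}

\subsection{Proofs of fusion}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Here $\Delta=a-b$, so Theorem~\ref{thm:threshold} gives (a). Suppose that $\vartheta<a-b$. By Eq.~\eqref{eq:force}, synapses from $A$ to $B$ have $\phi=\chi[a-b-\vartheta+O(p+J)]$. By Lemma~\ref{lem:first}, the unreciprocated ones are saturated from time $2t_0$ on. With Lemma~\ref{lem:sync}, they share a value $u(t)$ up to $o(1)$ at all times.

Take $i\in A$ and $j\in B$, at a time when all unreciprocated synapses from $B$ to $A$ are at most $3\Lambda$. The counts of inputs and paths give, with errors $O(p)$,
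\[
d_i=a+\lambda,\quad d_j=b+\lambda+au,\quad n(W^2)_{ij}=\lambda,\quad n(W^2)_{ji}=\lambda+(a+b)u .
\]
Reciprocated synapses affect only the errors, whatever their weights. By Lemma~\ref{lem:bound},
\begin{equation}
F_{ij}/\chi=(1-u)(b-a)+u\,\bigl[b-\rho(a+b)\bigr]+O(p+J).\label{eq:reverse}
\end{equation}

In case (b) the right side is strictly below $\vartheta$ for all $u\in[0,1]$. While the synapses from $B$ to $A$ are all zero their drifts are strictly negative, so none can leave zero.

In case (c), consider the interval $[2t_0,4t_0]$. If some unreciprocated synapse from $B$ to $A$ is at least $3\Lambda$ there, all of them reach $2\Lambda$ by Lemma~\ref{lem:sync}. Otherwise Eq.~\eqref{eq:reverse} holds throughout with $u=1$. Then $F_{ij}-\theta$ exceeds a fixed positive multiple of $\chi$, and hence exceeds $\Lambda^2$ for small $p$. All of them reach $2\Lambda$ by (D3). In either case they saturate by (D2).
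\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
For partners, (a) follows from (D1). For non-partners with $k_j-k_i\ge g$, the proof of Eq.~\eqref{eq:force} and the bound $\Delta\le1$ give $\phi\ge\chi(g/2-cJ)-\theta-o(1)$. When $c_1$ is large, Lemma~\ref{lem:first} applies. This proves (a) from time $2t_0\le2\log(1/\chi)$ on.

For (b), order the neurons by nondecreasing degree. Let $\pi(i)\in(0,1]$ be the position of $i$ divided by $n$. Suppose that $t\ge3t_0$ and $h_i(t)\ge\mu+2\sqrt\delta$. By (D1) and (a), the inputs counted by $h_i(t)$ come from non-partners with $k_j<k_i+g$. Those with $k_j\ge k_i$ contribute at most $\mu+o(1)$. The rest have $\pi(j)<\pi(i)$, and those with $\pi(i)-\sqrt\delta\le\pi(j)<\pi(i)$ contribute at most $\sqrt\delta+o(1)$. At least one input $j$ remains. By Lemma~\ref{lem:step} it satisfies
\begin{equation}
\pi(j)<\pi(i)-\sqrt\delta,\qquad h_j(t-3t_0)\ge h_i(t)-\delta .\label{eq:descent}
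\end{equation}

Let $M=\lfloor\delta^{-1/2}\rfloor$ and $t_*=3(M+1)t_0$. Suppose that some neuron has $h_i(t_*)\ge\mu+3\sqrt\delta$. Since $M\delta\le\sqrt\delta$, we can apply Eq.~\eqref{eq:descent} $M+1$ times in succession. The position $\pi$ then falls by more than $(M+1)\sqrt\delta>1$, which is impossible. Thus $h_i(t)<\mu+3\sqrt\delta$ for all $i$ and all $t\ge t_*$. Finally $d_i\ge1-p-h_i-o(1)$, which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(a) Write $\nu(M)$ for the total size of a set $M$ of populations. Choose $\varepsilon_0\le1$ so that $2\delta$ and $2g$ are smaller than every nonzero difference $|\nu(M)-\nu(M')|$. The limiting degree $k_x$ of a population is itself a number of the form $\nu(M)$.

Let $M_x(t)$ be the set of populations that send at least one unsaturated unreciprocated synapse to $x$. These sets decrease with time. With $q$ populations, they have at most $q^2$ elements in total. Among $q^2+1$ consecutive intervals of length $4t_0$ starting at $2t_0$, there is therefore one on which all the sets are constant. Call it $[t-3t_0,t+t_0]$, and call the sets $M_x$.

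If $y\in M_x$, then no unreciprocated synapse from $y$ to $x$ is saturated by time $t$. Otherwise Lemma~\ref{lem:sync} and (D2) would saturate all of them by $t+t_0$. Hence $h_i=(1-p)\nu(M_x)+o(1)$ on $[t-3t_0,t]$ for every $i\in x$. Lemma~\ref{lem:step}, Theorem~\ref{thm:many}(a) as proved from time $2t_0$, and the choice of $\varepsilon_0$ now give
\begin{equation}
y\in M_x\quad\Longrightarrow\quad \nu(M_y)\ge\nu(M_x)\ \text{ and }\ k_y\le k_x .\label{eq:extremal}
\end{equation}

Call $x$ extremal if it maximizes $\nu(M_x)$ and has the least degree among the maximizers. By Eq.~\eqref{eq:extremal}, if $x$ is extremal then so is every member of $M_x$. Suppose that $x$ is extremal and $y\in M_x$. Then $M_x$ and $M_y$ consist of populations of one degree and have equal total size. Nondegeneracy gives $M_x=M_y$. But $y\notin M_y$, because members of one population are partners. This contradiction shows that the maximum of $\nu(M_x)$ is zero, so every unreciprocated synapse is saturated.

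(b) With two unequal assemblies, the possible degrees $1-b$, $1-a$ and $1$ are distinct. Each degree has one population, so the structure is nondegenerate.

For $P\ge3$, index populations by the nonempty sets $S\subseteq[P]=\{1,\dots,P\}$. The compatible vectors $(\nu_S)$ form a polytope, defined by nonnegativity, by $\sum_S\nu_S=1$, and by the prescribed values of $\sum_{S\ni\ell}\nu_S$. The vector of assembly sizes lies in the interior of the convex hull of the nonzero vectors in $\{0,1\}^P$. The polytope therefore contains a strictly positive point. Its affine hull is the whole solution set of the equalities, and almost all its points are strictly positive.

At a strictly positive point, $S\subsetneq S'$ implies $k_S<k_{S'}$. Indeed, for $\ell\in S'\setminus S$ the population $\{\ell\}$ consists of partners of $S'$ but not of $S$. Degeneracy therefore gives a relation $\sum_S\varphi_S\nu_S=0$, where $\varphi\ne0$ has entries in $\{0,\pm1\}$ and no set in its support contains another. There are finitely many such $\varphi$. Each relation defines a null set unless it holds on the whole affine hull. In that case $\varphi$ is a linear combination of the constraints, so it can be written as
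\[
\varphi_S=e_0+\sum_{\ell\notin S}e_\ell .
\]

If $e_0\ne0$, the support contains $[P]$ and hence nothing else. This forces $e_\ell=-e_0$ for every $\ell$. Then $\varphi_{[P]\setminus\{1,2\}}=-e_0\ne0$, a contradiction.

If $e_0=0$, we may assume $e_1\ne0$. The support contains $[P]\setminus\{1\}$, so it excludes $[P]\setminus\{1,\ell\}$ for every $\ell\ne1$. Thus $e_\ell=-e_1$ for these $\ell$. The support then contains both $[P]\setminus\{2\}$ and $[P]\setminus\{2,3\}$, again a contradiction. The degenerate points therefore form a null set.
\end{proof}

\end{document}
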